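\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage,setspace}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Regret Analysis for the Filtered Poisson Process Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\onehalfspacing

\begin{abstract}
In the filtered Poisson process bandit, a decision-maker repeatedly chooses how much of a line segment to search, and a longer search detects each event with lower probability. Grant and Szechtman showed that their algorithm for this problem, CIF-UCB, has $\tilde O(T^{2/3})$ regret. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. It uses Markov's inequality and a count of dyadic intervals, and yields an explicit bound of order $T^{2/3}(\log T)^{1/3}$. Its one lemma also shows that an elimination policy has $O(\sqrt{T\log T})$ regret, so the exponent $2/3$ is not optimal for the problem.
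\end{abstract}

\section{Introduction}

A searcher who covers more ground passes more events of interest, but is more likely to miss each of them. \cite{GS20} model this trade-off by the Filtered Poisson Process Bandit (FPPB). Events arise on $[0,1]$ according to a Poisson process of unknown intensity. In each of $T$ rounds a decision-maker sweeps an interval $[0,y]$, and finds each event there with a known probability $\gamma(y)$. A good endpoint $y$ has to be learned from the events found.

Their algorithm, CIF-UCB, keeps a partition of the segment into cells. It sweeps to the end of the cell with the highest upper confidence bound (UCB), and halves that cell once enough is known about it. Their main theorem states that its regret is $\tilde O(T^{2/3})$. The purpose of this paper is to prove that theorem with as little apparatus as possible.

\subsection{Related Literature}

The closest work is the proof of Theorem 1 in \cite{GS20}, the only analysis of CIF-UCB that we know of.\footnote{All numbering and comments refer to the preprint of July 2020. We have not examined the proofs in the later journal version.} It passes through three lemmas and a corollary. It imports a martingale inequality for filtered Poisson data from \cite{GLGSL20}, whose analysis rests on \cite{dlP99}. It solves one quadratic to invert this inequality and another to invert the rule for halving cells. The regret is then summed scale by scale, and a cut-off scale is tuned.

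CIF-UCB descends from the adaptive discretisation algorithms of \cite{KSU08} and \cite{BMSS11}. The textbook analysis of the former \citep[Section 4.3]{S19} is for bounded rewards, and likewise uses an imported concentration inequality, a sum over scales and a tuned cut-off. We keep from this literature, and from Grant and Szechtman, the optimism argument that bounds the regret of a round by the size of the selected cell.

The other devices we use also have precedents. Exponential martingales with a random compensator are classical \citep{F75}, and a union bound over a discrete set of exponents underlies the stitching method of \cite{HRMS21}. Sorting confidence widths before summing them is taken from \citet[Lemma 5]{RVR14}; see also \cite{GL20}. The policy of Section \ref{sec:lower} and its analysis adapt the elimination method of \cite{ZC19} for one-sided feedback.

\subsection{Key Contributions and Structure}

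Our main contribution is a proof of the regret bound which has one lemma and quotes no result from the bandit or concentration literature. Three changes make this possible.
\begin{itemize}
\item We attach the data to \emph{points} instead of cells. Each estimate is then formed from sums over a fixed range of rounds, and there are no random sampling times or inherited samples to track.
\item We apply Markov's inequality at the exponents $\pm\frac12,\pm\frac13,\dots$, which gives the algorithm's confidence radius directly. This replaces the imported inequality and its inversion. It also accounts for the randomness of the effective sample size, which the original proof leaves on the right-hand side of a tail bound.
\item We show that the $i$th longest selected cell has length $O((\log T/i)^{1/3})$, using only a scaling property of the radius. This replaces the second quadratic, the regret bound for each scale and the cut-off.
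\end{itemize}

Sections \ref{sec:model} and \ref{sec:alg} set out the problem and the algorithm, and Section \ref{sec:upper} contains the whole proof. Section \ref{sec:lower} shows that the lower bound announced alongside the theorem does not hold. Section \ref{sec:disc} has some closing remarks.

\section{Model}\label{sec:model}

Let $\lambda\ge0$ be an unknown intensity on $[0,1]$, with cumulative intensity function (CIF) $\Lambda(y)=\int_0^y\lambda(z)\,dz$. Let $\gamma:[0,1]\to[0,1]$ be known and nonincreasing. In round $t\in[T]=\{1,\dots,T\}$ the decision-maker chooses an endpoint $b_t$. A fresh Poisson process of intensity $\lambda$ is drawn, and each of its points in $[0,b_t]$ is revealed independently with probability $\gamma(b_t)$.

Write $Z_t(y)$ for the number of revealed points in $[0,y]$, and $\mathcal F_t$ for the history up to and including the choice of $b_t$. Given $\mathcal F_t$,
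\[
Z_t(y)\sim\text{Poisson}\big(\gamma(b_t)\Lambda(y)\big),\qquad y\le b_t.
\]
The reward is $Z_t(b_t)$. With $f=\gamma\Lambda$, and $z^*$ a maximiser of $f$, the regret is therefore
\[
Reg(T)=\mathbb E\sum_{t=1}^T\big(f(z^*)-f(b_t)\big).
\]

The assumptions are those of \cite{GS20}, with $m$ and $\lambda_{\max}$ known:\footnote{A3 is their unnumbered standing assumption. As they word it, only the positive values of $\gamma$ need be at least $\gamma_{\min}$, but this adds only trivial instances. Indeed, suppose $\gamma$ has a zero, and let $y_0$ be the infimum of its zeros. By A1, $f=0$ on $[y_0,1]$. If $y_0>0$ then $\gamma_{\min}\Lambda(y)\le f(y)\to0$ as $y\uparrow y_0$, so $\Lambda(y_0)=0$. Hence $f\equiv0$.}
\begin{align*}
\text{A1: }&|f(y)-f(x)|\le m|y-x|,\\
\text{A2: }&\lambda(y)\le\lambda_{\max},\\
\text{A3: }&\gamma(y)\ge\gamma_{\min}>0,
\end{align*}
for all $x,y\in[0,1]$. If $f\equiv0$ there is no regret, so we may take $m$, $\lambda_{\max}$ and $z^*$ to be positive. By A1, no round has regret greater than $m$. Throughout, $T\ge2$, and constants in $O(\cdot)$ depend only on $m$, $\lambda_{\max}$ and $\gamma_{\min}$.

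\section{Algorithm}\label{sec:alg}

A \emph{cell} is a dyadic interval $((i-1)2^{-k},i2^{-k}]\subseteq(0,1]$. In round $t$, CIF-UCB selects a cell $(a_t,b_t]$ from a partition $\mathcal A_t$ of $(0,1]$ into \emph{active} cells, and sweeps to $b_t$. Each active cell keeps a record of past rounds, and passes it to both halves when it is divided.

Let $U_t$ be the union of the active cells that add round $t$ to their record. The pseudocode of \cite{GS20} has $U_t=(a_t,b_t]$, while their text and numerical results point to $U_t=(0,b_t]$. Our proof covers both. For $y\in(0,1]$ and $t\ge2$, define the effective sample size and the CIF estimate
\begin{equation}\label{eq:est}
W_t(y)=\sum_{s<t}\mathbf 1\{y\in U_s\}\gamma(b_s),\qquad
\bar\Lambda_t(y)=\frac1{W_t(y)}\sum_{s<t}\mathbf 1\{y\in U_s\}Z_s(y).
\end{equation}
Since $U_1=(0,1]$, we have $0<W_t(y)\le T$. The ancestors of a cell $(x,y]\in\mathcal A_t$ are the larger cells containing $y$, so its record is exactly $\{s<t:y\in U_s\}$. Thus \eqref{eq:est} is the original estimator. The confidence radius is the decreasing function
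\[
\zeta(w)=\frac{6\max\{1,\lambda_{\max}\}\log T}{w}+\sqrt{\frac{6\lambda_{\max}\log T}{w}},
\]
and the index of an active cell $(x,y]$ is
\[
\mathcal I_t(x,y)=\gamma(y)\big(\bar\Lambda_t(y)+\zeta(W_t(y))\big)+m(y-x).
\]
Algorithm \ref{alg} restates CIF-UCB in this notation. Ties may be broken in any way, and round 1 needs no index as there is only one cell.

\begin{algorithm}[ht]
\caption{CIF-UCB \citep{GS20}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\mathcal A_1=\{(0,1]\}$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE \emph{Selection rule:} take a cell $(a_t,b_t]\in\mathcal A_t$ of largest index, and sweep $[0,b_t]$.
\STATE \emph{Division rule:} if $\zeta(W_{t+1}(b_t))\le m(b_t-a_t)$, form $\mathcal A_{t+1}$ by replacing $(a_t,b_t]$ with its two halves. Otherwise set $\mathcal A_{t+1}=\mathcal A_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Upper Bound on Regret}\label{sec:upper}

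We now prove Theorem 1 of \cite{GS20}, in an explicit form. Put
\[
B=\left\lceil\left(\frac{12\max\{1,\lambda_{\max}\}}{m}+\frac{24\lambda_{\max}}{m^2}\right)\frac{\log T}{\gamma_{\min}}\right\rceil,
\qquad J=\left\lceil\sqrt{\lambda_{\max}T}\,\right\rceil.
\]
The integer $B$ is chosen so that each term of $\zeta(\gamma_{\min}B)$ is at most $m/2$.

\begin{theorem}\label{thm:upper}
Under A1--A3, for every $T\ge2$, CIF-UCB has
\[
Reg(T)\le10mB^{1/3}T^{2/3}+2m^2J=O\big(T^{2/3}(\log T)^{1/3}\big).
\]
\end{theorem}

\begin{proof}
We check that $\zeta$ is a valid confidence radius, deduce that a round costs at most $5m$ times the length of its cell, and add up the lengths.

\begin{lemma}\label{lem}
Consider any policy in which $U_1=(0,1]$ and each interval $U_s\subseteq(0,b_s]$ is determined by $\mathcal F_s$. For fixed $y\in(0,1]$ and $2\le t\le T$, with probability at least $1-2JT^{-3}$,
\begin{equation}\label{eq:conf}
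|\bar\Lambda_t(y)-\Lambda(y)|\le\zeta(W_t(y)).
\end{equation}
\end{lemma}

\begin{proof}
Write $W=W_t(y)$, $L=\log T$ and $\psi(\theta)=e^\theta-1-\theta$. Given $\mathcal F_s$, the count $X_s=\mathbf 1\{y\in U_s\}Z_s(y)$ is Poisson with mean $\mu_s=\mathbf 1\{y\in U_s\}\gamma(b_s)\Lambda(y)$, so $\exp(\theta(X_s-\mu_s)-\psi(\theta)\mu_s)$ has conditional mean one. Multiplying over $s<t$ gives
\[
\mathbb E\exp\big(\theta D-\psi(\theta)\Lambda(y)W\big)=1,
\quad\text{where}\quad
D=\sum_{s<t}(X_s-\mu_s)=W\big(\bar\Lambda_t(y)-\Lambda(y)\big).
\]
By Markov's inequality, $\theta D\le3L+\psi(\theta)\Lambda(y)W$ except with probability $T^{-3}$. Take $\theta=\pm1/(j+1)$, for which $\psi(\theta)\le\frac12\sum_{k\ge2}|\theta|^k=\frac1{2j(j+1)}$. Since $\Lambda(y)\le\lambda_{\max}$, with probability at least $1-2JT^{-3}$ we have
\[
|D|\le3L(j+1)+\frac{\lambda_{\max}W}{2j}\qquad\text{for all }j\in[J].
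\]
On this event choose $j=\big\lceil\sqrt{\lambda_{\max}W/(6L)}\,\big\rceil$, which lies in $[J]$ because $0<W\le T$ and $6L\ge1$. Then $|D|\le6L+\sqrt{6\lambda_{\max}LW}\le W\zeta(W)$.
\end{proof}

\emph{The cost of a round.} An active cell $(x,y]\ne(0,1]$ was created when its parent, of length $2(y-x)$, met the Division rule. All points of the parent then had the same effective sample size, and $W_t(y)$ never decreases with $t$. Hence
\begin{equation}\label{eq:parent}
\zeta(W_t(y))\le2m(y-x).
\end{equation}
The left side is at least $\zeta(T)\ge2/T$, so $y-x\ge1/(mT)$. The right endpoints of all cells this long form a deterministic grid of at most $mT$ points. Let $E$ be the event that \eqref{eq:conf} holds at all these points for all $2\le t\le T$. By Lemma \ref{lem}, $\mathbb P(E^c)\le2mJ/T$.

On $E$, inequalities \eqref{eq:conf} and \eqref{eq:parent} and $\gamma\le1$ give, for every active cell $(x,y]\ne(0,1]$,
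\[
f(y)+m(y-x)\le\mathcal I_t(x,y)\le f(y)+5m(y-x).
\]
By the left inequality and A1, the active cell containing $z^*$ has index at least $f(z^*)$, and hence so does the selected cell. Writing $\ell_t=b_t-a_t$, the right inequality now gives
\begin{equation}\label{eq:round}
f(z^*)-f(b_t)\le5m\ell_t.
\end{equation}
In rounds where $(0,1]$ is still active, $\ell_t=1$ and \eqref{eq:round} follows from A1 alone.

\medskip
\emph{The sum of the lengths.} Each selection of a cell adds at least $\gamma_{\min}$ to its effective sample size. For a cell of length $\ell$, the number $B/\ell^2$ is an integer, and since $\ell\le1$,
\begin{equation}\label{eq:scale}
\zeta(\gamma_{\min}B/\ell^2)\le\ell\,\zeta(\gamma_{\min}B)\le m\ell.
\end{equation}
By the Division rule, the cell is therefore selected at most $B/\ell^2$ times.

Sort $\ell_1,\dots,\ell_T$ as $\ell_{(1)}\ge\dots\ge\ell_{(T)}$. Fewer than $2/\ell_{(i)}$ cells have length at least $\ell_{(i)}$, and each is selected at most $B/\ell_{(i)}^2$ times. Together they account for at least $i$ rounds, so $i\le2B/\ell_{(i)}^3$. Thus, on every sample path,
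\begin{equation}\label{eq:sum}
\sum_{t=1}^T\ell_t\le\sum_{i=1}^T\Big(\frac{2B}{i}\Big)^{1/3}\le\frac32(2B)^{1/3}T^{2/3}\le2B^{1/3}T^{2/3}.
\end{equation}

By \eqref{eq:round} and \eqref{eq:sum}, the event $E$ contributes at most $10mB^{1/3}T^{2/3}$ to the regret. Its complement contributes at most $mT\cdot2mJ/T=2m^2J$.
\end{proof}

\section{Lower Bound on Regret}\label{sec:lower}

Theorem 2 of \cite{GS20} asserts that every algorithm has regret $\Omega(T^{2/3})$ on some valid CIF, provided that
\[
\frac{\gamma(a)-\gamma(b)}{b-a}\ge\frac14\,\gamma\Big(\frac{a+b}2\Big),\qquad0\le a<b\le1.
\]
We give no new proof of that statement, because it fails for fixed $m$ and $\lambda_{\max}$. The function $\gamma(y)=e^{-y}$ satisfies A3 and, by convexity, the displayed condition. Yet the following bound holds uniformly over all CIFs satisfying A1 and A2.

\begin{theorem}\label{thm:sqrt}
Under A1--A3, there is a policy for the FPPB with $Reg(T)=O(\sqrt{T\log T})$.
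\end{theorem}

\begin{proof}
Following \cite{ZC19}, we always make the longest sweep that is still plausibly optimal. Set $b_1=1$ and $U_t=(0,b_t]$. In round $t\ge2$, put $r_t=\zeta(\gamma_{\min}(t-1))$, and call the points $y\le b_{t-1}$ of the grid $\{1/T,2/T,\dots,1\}$ \emph{candidates}. Let $b_t$ be the largest candidate whose estimate $\gamma(y)\bar\Lambda_t(y)$ is within $2r_t$ of the highest estimate of any candidate.

The endpoints never increase, so each candidate has $W_t(y)\ge\gamma_{\min}(t-1)$. By Lemma \ref{lem}, with probability at least $1-2J/T$, every candidate's estimate in every round is within $r_t$ of $f(y)$. Suppose this is so, and let $z$ maximise $f$ on the grid. Whenever $z$ is a candidate its estimate is within $2r_t$ of the highest, so $z\le b_t$. By induction $z$ is always a candidate, and therefore
\[
f(b_t)\ge f(z)-4r_t\ge f(z^*)-m/T-4r_t.
\]
Adding the first round and the exceptional event, we obtain
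\[
Reg(T)\le2m+4\sum_{t=2}^Tr_t+2mJ=O(\sqrt{T\log T}).\qedhere
\]
\end{proof}

One faulty step in the original lower bound occurs in the proof of its finite-armed version \citep[Theorem 3]{GS20}. After the use of Cauchy--Schwarz, the factor $\gamma_{k-1}/(\gamma_{k-1}-\gamma_k)$ is replaced by $1$. For $\gamma(y)=e^{-y}$ on a uniform grid of $K$ points, this factor is of order $K$.

\section{Discussion}\label{sec:disc}

The guarantee for CIF-UCB comes down to one confidence bound and two consequences of the Division rule. A cell exists only if its radius is small, which is \eqref{eq:parent}, and it is divided after a bounded number of selections, which is \eqref{eq:scale}. The Poisson model enters only through the moment generating function of a single count. Independence of the counts in different cells is never used.

Nor does the proof of Theorem \ref{thm:upper} need a sweep to update the cells to the left of the selected one. Theorem \ref{thm:sqrt} shows that those observations allow a better rate. We do not know whether CIF-UCB itself, run with $U_t=(0,b_t]$, attains it; \cite{ZC19} raise the analogous question for finitely many arms.

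\end{document}
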